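# Sharp Worst-Case Rates of Generator Matching for Discrete Flow: A Cube-Root Barrier and the Role of the Time Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flow models are trained by regressing on conditional transition rates that blow up at the terminal time. We determine what this singularity costs the generator matching estimator of Wan et al. (2025), which corrupts each of $n$ samples once and stops both training and exact sampling at time $1-\tau$. Consider sequences of length $D$ over $S$ symbols, with a masked or uniform source. Let each of the $DS$ entries of the rate be selected from $N$ candidates that include the oracle and do not exceed the largest conditional rate. Under the linear schedule and the best $\tau$, the worst-case total variation error has exact order $(D^2S\log N/n)^{1/3}$ whenever this quantity is small. For fixed $D,S,N$, the exact order is $n^{-2/5}$ under the cosine schedule and $\sqrt{\log n/n}$ under the best of all schedules. With the linear schedule and uniform source, the cube-root lower bound also holds for a fixed smooth one-parameter family on three symbols. Finally, for fixed $D,S$, ReLU networks and a schedule depending on $n$ attain $n^{-1/2}\log^4 n$ for every data distribution.

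## 1 Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024; Shaul et al., 2025) generate sequences by running a continuous-time Markov chain (CTMC) with a learned transition rate. Generator matching (Holderrieth et al., 2025) learns this rate by minimizing a Bregman divergence from a conditional rate.

Wan et al. (2025) gave an end-to-end analysis of the empirical risk minimizer (ERM). When the oracle rate is bounded from below, their stochastic error scales as $1/(n\tau^2)$, where $\tau$ is the early stopping parameter. After $\tau$ is tuned, this gives a total variation rate of $n^{-1/4}$ for finite classes and $n^{-\beta/(6\beta+2D+2)}$ for ReLU networks under $\beta$-Hölder smoothness, both up to logarithms. We ask how far such guarantees can be improved for the same estimator.

For finite classes and the linear schedule, the answer is $n^{-1/3}$. Near the stopping time, the conditional rate has size $1/\tau$ with probability of order $\tau$. Fitting this noise lowers the empirical risk by about $1/(n\tau)$ per degree of freedom. The ERM will pay for that gain with an error of size $(n\tau)^{-1/2}$ at earlier times, and this error reaches the generated distribution. The early stopping error has order $\tau$, and the two balance at $n^{-1/3}$.

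Our contributions are the following.

1. **Upper bounds.** For classes bounded by the largest conditional rate, we reduce the dependence on $\tau$ from $\tau^{-2}$ to $\tau^{-1}$ and remove the lower bound on the oracle (Theorems 1 and 2). For fixed $D,S$ and a suitable schedule, this gives a nearly parametric rate for ReLU networks (Corollary 1).
2. **Matching lower bounds.** For finite classes containing the oracle and large enough $n$, we determine the worst-case error up to constants, jointly in $n,D,S,N$. We do so for schedules with polynomial behavior at the terminal time (Theorem 3) and for the best of all schedules (Theorem 4). No schedule attains $n^{-1/2}$.
3. **The cause of the loss.** With the linear schedule and uniform source, the cube-root lower bound holds for a smooth family of exact generators (Theorem 5). For fixed $D,S,N$ and candidates below the conditional rate at each time, reweighting the loss under the cosine schedule restores $n^{-1/2}$ (Proposition 1).

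The lower bounds concern this estimator and are not information-theoretic. All proofs are in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Total variation distance is denoted by TV. The constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Theoretical Background on Discrete Flow-Based Models

Let $p_1$ be a data distribution on $[S]^D$, with $S\ge2$. The source is $\mu^{\otimes D}$, where $\mu$ is uniform on $[S]$ or is the point mass at an additional mask symbol. Results hold for both sources unless one is specified.

A *schedule* is a nondecreasing $C^1$ function $\kappa:[0,1)\to[0,1)$ with $\kappa_0=0$ and $\kappa_t\to1$ as $t\to1$. For $\tau\in(0,1/2)$, put
$$T=1-\tau,\qquad \sigma_t=1-\kappa_t,\qquad \lambda_t=\dot\kappa_t/\sigma_t,\qquad M_\tau=\max_{t\le T}\lambda_t .$$
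Given $X(1)\sim p_1$, the coordinates of $X(t)$ are independent with laws $\sigma_t\mu+\kappa_t\delta_{X(1)^d}$. Let $p_t$ be the law of $X(t)$.

**Training via Bregman divergence.** The data are $n$ independent copies $Z_i$ of $Z=(\mathbf t,X(\mathbf t),X(1))$, where $\mathbf t$ is uniform on $[0,T]$. The entry $u_{d,s}(t,x)$ of a rate $u$ is the intensity with which coordinate $d$ of $x$ jumps to $s\in[S]$. It is set to zero when $x^d=s$, and lower bounds on rates refer only to $x^d\ne s$. The conditional and oracle rates are
$$v_{d,s}(Z)=\lambda_{\mathbf t}\,\mathbf 1\{X(1)^d=s\ne X(\mathbf t)^d\},\qquad u^0_{d,s}(t,x)=\mathbb E[v_{d,s}\mid \mathbf t=t,X(\mathbf t)=x].$$
The oracle generates $p_t$ (Campbell et al., 2024). The estimator $\hat u$ minimizes
$$\mathcal L_n(u)=\frac1n\sum_{i=1}^n\sum_{d,s}\Big\{u_{d,s}(\mathbf t_i,X_i(\mathbf t_i))-v_{d,s}(Z_i)\log u_{d,s}(\mathbf t_i,X_i(\mathbf t_i))\Big\}\tag{1}$$
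over a class $\mathcal G$, with $0\log0=0$. Write $\mathcal L=\mathbb E\mathcal L_n$. Then
$$\mathcal L(u)-\mathcal L(u^0)=\sum_{d,s}\mathbb E\,\mathcal B(u^0_{d,s}\|u_{d,s}),\qquad \mathcal B(a\|b)=a\log(a/b)-a+b .$$

**Sampling via uniformization.** The CTMC with rate $\hat u$ is simulated exactly from the source until time $T$. Its terminal law is $\hat p_T$.

## 3 Main Results

We first define the worst-case error and bound it from above. We then give matching lower bounds and examine their cause.

### 3.1 Additional Notations

A *product class* is a set $\mathcal G=\prod_{d,s}\mathcal G_{d,s}$ whose factors consist of measurable functions with values in $[0,M_\tau]$. Wan et al. (2025) use a product of copies of one clipped scalar class. We allow the factors to differ. The approximation error is $\varepsilon_{\rm app}=\inf_{u\in\mathcal G}\mathcal L(u)-\mathcal L(u^0)$.

For $N\ge2$, set
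$$h=\frac{S\log N}{n},\qquad \mathfrak R(\kappa,\tau)=\sup\ \mathbb E\,\mathrm{TV}(p_1,\hat p_T).$$
The supremum is over data distributions, product classes with $u^0\in\mathcal G$ and $|\mathcal G_{d,s}|\le N$, and rules for breaking ties in (1).

### 3.2 Upper Bounds without Boundedness Condition

**Theorem 1 (Distribution Error).** *For every schedule, every $p_1$, and every product class with $|\mathcal G_{d,s}|\le N$,*
$$\mathbb E\,\mathrm{TV}(p_1,\hat p_T)\le4\sqrt{DM_\tau h+\varepsilon_{\rm app}}+D\sigma_T .$$

For infinite classes, let $\mathcal N_n(\epsilon)$ be the largest $\epsilon$-covering number, in the maximum norm, of a factor restricted to $n$ points. We assume that minimizers exist and that they and the suprema below are measurable.

**Theorem 2 (Estimation Error).** *Suppose the functions in a product class take values in $[m,M_\tau]$, with $m>0$. For every schedule and every $p_1$,*
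$$\mathbb E[\mathcal L(\hat u)-\mathcal L(u^0)]\le2\varepsilon_{\rm app}+\frac{CM_\tau\big(1+\log\frac{M_\tau}{m}\big)DS\log\big(2\mathcal N_n(m/n)\big)}{n}.$$

Here $m$ is only a clipping level, and the oracle may vanish. Theorem 6 of Wan et al. (2025) has the square of the factor $M_\tau(1+\log(M_\tau/m))$ and requires $u^0>m$.

**Corollary 1 (ReLU Networks).** *Fix $D,S$ and let $n$ be large. There are product classes of clipped ReLU networks, of width $O(1)$ and depth $O(\log^2n)$, for which the following hold for every $p_1$. All constants depend only on $D,S$.*

- *(a) If $\kappa_t=t$ and $\tau=(\log^7n/n)^{1/3}$, then $\mathbb E\,\mathrm{TV}(p_1,\hat p_T)\le C(\log^7n/n)^{1/3}$.*
- *(b) If $\kappa_t=1-(1-t)^{\lceil\log n\rceil}$ and $\tau=1/4$, then $\mathbb E\,\mathrm{TV}(p_1,\hat p_T)\le Cn^{-1/2}\log^4n$.*

In comparison, the exponent $\beta/(6\beta+2D+2)$ is below $1/6$ for every $\beta$.

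### 3.3 Matching Lower Bounds

A schedule has *order* $\gamma>0$ if $\dot\kappa_t/(1-t)^{\gamma-1}$ stays between two positive constants on $[1/2,1)$. The linear schedule has order 1. The cosine schedule $\kappa_t=\sin^2(\pi t/2)$ has order 2.

**Theorem 3 (Sharp Rates).** *Let $\kappa$ have order $\gamma$. The following hold with constants depending only on $\kappa$, and the lower bounds hold however ties are broken.*

*(a) If $\tau\le1/4$ and $\tau^{1+\gamma}\ge Ch$, then*
$$\mathfrak R(\kappa,\tau)\asymp1\wedge\Big(\sqrt{Dh/\tau}+D\tau^\gamma\Big).$$
*Moreover, some instance in the definition of $\mathfrak R$ has $\mathbb E[\mathcal L(\hat u)-\mathcal L(u^0)]\ge cDh/\tau$.*

*(b) If $\epsilon_n:=(D^{\gamma+1}h^\gamma)^{1/(2\gamma+1)}\le c$, then*
$$\inf_\tau\mathfrak R(\kappa,\tau)\asymp\epsilon_n .$$
*If also $S\ge3$, a single data distribution and class have error at least $c\epsilon_n$ for every $\tau\in(0,1/2)$.*

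*(c) For the linear schedule and uniform source, part (a) and the display in (b) remain true when the oracle and all candidates are required to exceed $1/(4S)$.*

*(d) These lower bounds remain true when the $n$ triples come from $n_0\ge CS$ independent clean samples, each corrupted independently $n/n_0$ times.*

By (a), the stochastic term in Theorem 2 is optimal in this range up to the clipping logarithm. By (b), tuning $\tau$ to the instance does not help. By (c), the boundedness condition of Wan et al. (2025) does not improve the worst-case rate.

The exponent in (b) approaches $1/2$ as $\gamma$ grows. The next theorem identifies the limit, allowing the schedule to depend on $n,D,S,N$.

**Theorem 4 (Best Schedule).** *There is an absolute $h_0>0$ such that, for $h\le h_0$,*
$$\inf_{\kappa,\tau}\mathfrak R(\kappa,\tau)\asymp1\wedge\sqrt{Dh\log(1/h)} .$$
*This order is attained by $\kappa_t=1-(1-t)^{\log(1/h)}$ and $\tau=1/4$.*

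**Remark 1 (Discussion on the Error Bounds).** In the ranges of Theorems 3 and 4, the rates are as follows.

| Schedule | Optimal $\tau$ | Worst-case error |
|---|---|---|
| Linear | $(h/D)^{1/3}$ | $(D^2h)^{1/3}$ |
| Cosine | $(h/D)^{1/5}$ | $(D^3h^2)^{1/5}$ |
| Best | $1/4$ | $1\wedge\sqrt{Dh\log(1/h)}$ |

Under the linear schedule, a small error $\epsilon$ thus corresponds to $n\asymp D^2S\log N/\epsilon^3$. The bounds of Wan et al. (2025) give $D^3S\log N/\epsilon^4$ up to logarithms. Changing the schedule amounts to importance sampling of the noise level in the same population objective. Theorem 4 therefore also limits what such importance sampling can achieve.

### 3.4 The Cause of the Slow Rate

**A smooth family.** The classes behind Theorem 3 depend on $n$ and are built to couple early and late times. Exact generators produce this coupling by themselves, because the rate out of a state of mass $r$ is most sensitive to $r$ when $1-t\approx r$.

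Take $D=1$, $S=3$, the uniform source and the linear schedule. For $\theta\in[0,1/4]$, let
$$p^\theta=\Big(\tfrac12+\theta,\ \tfrac12-\theta-\theta^2,\ \theta^2\Big),\qquad u^\theta_{1,s}(t,x)=\frac{p^\theta(s)}{1-t+3t\,p^\theta(x)}\quad(s\ne x).$$
Then $u^\theta$ is the oracle rate for $p^\theta$. Let $\hat\theta$ minimize $\mathcal L_n(u^\theta)$. The sampler returns $\hat p_T=(1-\tau)p^{\hat\theta}+\tau\mu$, which also makes sense for $\tau=0$.

**Theorem 5 (Three Symbols).** *For all sufficiently large $n$ and every $\tau\in[0,1/2)$,*
$$\sup_\theta\mathbb E_\theta\,\mathrm{TV}(p^\theta,\hat p_T)\ge c\Big(\tau+\min\{(n\tau)^{-1/2},n^{-1/4}\}\Big)\ge cn^{-1/3}.$$

The empirical distribution has error $O(n^{-1/2})$ uniformly over this family.

**Reweighting the loss.** The logarithm in Theorem 4 can be removed by changing the objective.

**Proposition 1 (Reweighted Loss).** *Suppose $\lambda_t>0$ on $(0,T]$. Let $\mathcal G$ be a product class containing $u^0$, with $|\mathcal G_{d,s}|\le N$ and $u_{d,s}(t,x)\le\lambda_t$ for all candidates. If the $i$-th summand of (1) is divided by $\lambda_{\mathbf t_i}$, then*
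$$\mathbb E\,\mathrm{TV}(p_1,\hat p_T)\le4D\Big(h\int_0^T\frac{\dot\kappa_t^2}{\sigma_t}\,dt\Big)^{1/2}+3DM_\tau h+D\sigma_T .$$
*For the cosine schedule and $\tau=h^{1/3}<1/2$, this is at most $CD\sqrt h$.*

The classes used to prove Theorem 4 also satisfy $u_{d,s}\le\lambda_t$, so this restriction does not explain the improvement.

## 4 Related Works

**Statistical Analysis of Discrete Flow and Diffusion.** The closest work is Wan et al. (2025), from which we take the estimator and the error decomposition. Su et al. (2025) give upper bounds for the squared loss.

Li, Qiu and Yu (2026) obtain $n^{-1/2}\log^{11/2}n$ for fixed $D,S$. They minimize cross-entropy separately at each time, and assume that $p_1$ is bounded below and that the fitted posterior is Lipschitz in time. Corollary 1(b) needs neither assumption, uses $n$ corrupted sequences in total, and has a smaller logarithmic factor.

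Cho and Wu (2026), Yoon and Chakraborty (2026) and Blunda et al. (2026) establish minimax or nearly minimax rates for discrete diffusion. Their lower bounds apply to all estimators, so they do not detect the loss caused by objective (1).

**Time Schedules.** The population evidence lower bound is known to be invariant under changes of schedule, while the variance of its Monte Carlo estimate is not (Kingma et al., 2021; Sahoo et al., 2024; Shi et al., 2024). Arriola et al. (2025) clip the masking schedule to reduce this variance. Ambrogioni et al. (2026) study the allocation of training noise levels in Gaussian diffusion. Theorems 3 and 4 show that, for discrete flow, the schedule changes the worst-case exponent of $n$.

**Risk Minimization with Heavy Tails.** Han and Wellner (2019) show that heavy-tailed errors can slow least squares in the worst case over function classes. Our mechanism is related: under the linear schedule without early stopping, $\mathbb P(v_{d,s}>y)$ decays like $y^{-2}$. Here the error must also be followed through the CTMC and balanced against early stopping. Koehler et al. (2023) identify a different inefficiency, of score matching, caused by poor isoperimetry.

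Our upper bounds adapt the exponential moment method (Zhang, 2006) and offset symmetrization (Liang et al., 2015). Lemma 1 is a finite-state version of the Hellinger process bound of Kabanov et al. (1986).

## 5 Conclusion and Future Works

For finite product classes containing the oracle, we have found the exact worst-case order of generator matching under schedules of polynomial order and under the best schedule. It remains open to find the sharp dependence on $D$ when entries share parameters, and the sharp joint dependence on the numbers of clean samples and corruptions.

**Limitations.**

*(1) Worst-case classes.* The lower bounds use constructed classes and the three-symbol family. They do not show that a particular ReLU architecture or optimizer is slow. One case of Theorem 4, for schedules with $M_\tau>h^{-5/8}$, uses the freedom to break ties.

*(2) One stopping time.* As in Wan et al. (2025), training and sampling stop together. A model that extrapolates in time, such as the three-symbol family, can be sampled beyond its training horizon. Our lower bounds do not cover that procedure.

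# Appendix

Appendix A collects tools, Appendix B proves the upper bounds, Appendix C proves Theorems 3 and 4, and Appendix D proves Theorem 5. We write $P$ for expectation over $Z$ and $P_n$ for the sample average.

## A Some Useful Lemmas

Define
$$H_t(u)=\sum_xp_t(x)\sum_{d,s}\Big(\sqrt{u_{d,s}(t,x)}-\sqrt{u^0_{d,s}(t,x)}\Big)^2 .$$

**Lemma 1.** *Let $q_t$ be generated from the source by a bounded measurable rate $u$. Then*
$$\mathrm{TV}(p_T,q_T)\le2\Big(\int_0^TH_t(u)\,dt\Big)^{1/2},\qquad \mathrm{TV}(p_T,q_T)\le\int_0^T\sum_{d,s}\mathbb E_{p_t}|u_{d,s}-u^0_{d,s}|\,dt .$$

*Proof.* Let
$$\psi(t)=\sum_x\frac{(p_t(x)-q_t(x))^2}{p_t(x)+q_t(x)}=2-4\sum_x\frac{p_t(x)q_t(x)}{p_t(x)+q_t(x)} .$$
This function is absolutely continuous and $\psi(0)=0$. The partial derivatives of $pq/(p+q)$ are $\vartheta^2$ and $(1-\vartheta)^2$, where $\vartheta=q/(p+q)$. Where $p_t(x)=q_t(x)=0$, the time derivatives vanish almost everywhere, and we may set $\vartheta(x)=1/2$.

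For a transition $x\to z$, write $\Delta=\vartheta(z)-\vartheta(x)$, $p=p_t(x)$ and $q=q_t(x)$, and let $u^0,u$ be its two rates. The Kolmogorov forward equations give
$$-\frac{\dot\psi}4=\sum_{x\to z}\Big\{2\Delta\frac{pq}{p+q}(u^0-u)+\Delta^2(pu^0+qu)\Big\}.$$
Minimize each term over $\Delta$. Since $pq/(p+q)\le p\wedge q$ and $pu^0+qu\ge(p\wedge q)(u^0+u)$, the term is at least
$$-p\,\frac{(u-u^0)^2}{u+u^0}\ge-2p\big(\sqrt u-\sqrt{u^0}\big)^2 .$$
Hence $\dot\psi\le8H_t(u)$. Cauchy–Schwarz gives $\mathrm{TV}^2\le\psi/2$, which proves the first bound. The second follows from Duhamel's formula, because Markov kernels are contractions in $\ell_1$. ∎

**Lemma 2.** *Let $|\mathcal G_{d,s}|\le N$, and multiply the $i$-th summand of (1) by a weight $w_{\mathbf t_i}>0$. Suppose that $w_t\lambda_t\le W$ and that $w_tu_{d,s}\le W$ for all candidates. If $\varepsilon^w_{\rm app}$ is the approximation error for the weighted loss, then*
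$$\mathbb E\int_0^Tw_tH_t(\hat u)\,dt\le\tfrac83WDh+\tfrac43\varepsilon^w_{\rm app}.$$

*Proof.* The minimization separates over entries, so fix $(d,s)$ and drop it from the notation. Put
$$g_u=w\{u-u^0-v\log(u/u^0)\},\qquad k_u=w\big(\sqrt u-\sqrt{u^0}\big)^2,\qquad\eta=\frac1{2W}.$$
Given $(t,x)$ with $u^0>0$, the variable $v$ equals $\lambda$ with probability $u^0/\lambda$ and is zero otherwise. For $0<\zeta\le1/2$ and $y\ge0$, concavity gives $y^\zeta-1\le2\zeta(\sqrt y-1)$. Taking $\zeta=\eta w\lambda$,
$$\mathbb E[e^{-\eta g_u}\mid t,x]=e^{-\eta w(u-u^0)}\Big\{1+\frac{u^0}\lambda\big((u/u^0)^\zeta-1\big)\Big\}\le e^{-\eta k_u}.$$
The final bound holds with equality if $u^0=0$. Since $\eta k_u\le1/2$, we have $e^{-\eta k_u}\le1-\frac34\eta k_u$. Therefore
$$\mathbb E\sum_u\exp\big\{n\eta\big(\tfrac34Pk_u-P_ng_u\big)\big\}\le N .$$
Keep the term $u=\hat u$ and apply Jensen's inequality:
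$$\tfrac34\,\mathbb EPk_{\hat u}\le\frac{2W\log N}n+\mathbb EP_ng_{\hat u}\le\frac{2W\log N}n+\min_uPg_u .$$
Sum over entries and use $T\le1$. ∎

We also use four known results.

- **Product measures** (Kontorovich, 2024, Theorem 1). For distributions on a finite set, $\mathrm{TV}(\otimes_dP_d,\otimes_dQ_d)\ge0.17\min\{1,(\sum_d\mathrm{TV}(P_d,Q_d)^2)^{1/2}\}$.
- **Berry–Esseen.** If independent variables satisfy $|Y_i-\mathbb EY_i|\le L$ and their sum has variance $V>0$, the distribution function of the standardized sum is within $L/\sqrt V$ of the standard normal one, $\Phi$.
- **Lyapunov's convexity theorem.** Given finitely many finite atomless measures on a set, it can be partitioned into $k$ parts, each carrying a fraction $1/k$ of every measure.
- **Kolmogorov–Rogozin** (Rogozin, 1961). Let $\mathrm{Conc}(Y,l)=\sup_y\mathbb P(y\le Y\le y+l)$. For i.i.d. $\xi_i$ and $0<l\le L$,
$$\mathrm{Conc}\Big(\sum_{i\le n}\xi_i,L\Big)\le\frac{CL}{l\sqrt{n(1-\mathrm{Conc}(\xi_1,l))}} .$$

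## B Proof of the Upper Bounds

### B.1 Proof of Theorem 1

A union bound gives $\mathrm{TV}(p_1,p_T)\le\mathbb P(X(T)\ne X(1))\le D\sigma_T$. Apply Lemma 2 with $w=1$ and $W=M_\tau$, followed by Lemma 1 and Jensen's inequality. ∎

### B.2 Proof of Theorem 2

**Step 1. Variance bound.** Fix an entry, and write $M=M_\tau$ and $L=\log(M/m)$. On $\{x^d\ne s\}$, define
$$\bar u=u^0\vee m,\qquad z=\log(u/\bar u)\in[-L,L],\qquad g=u-\bar u-vz .$$
Set $g=0$ elsewhere. Since $z\ge0$ whenever $u^0<\bar u$,
$$\mathbb E[g\mid t,x]=u-\bar u-u^0z\ge\bar u(e^z-1-z)=\mathcal B(\bar u\|u).$$
We have $(u-\bar u)^2\le2M\mathcal B(\bar u\|u)$, and $z^2\le(2+L)(e^z-1-z)$ for $z\ge-L$. Hence
$$\mathbb E[g^2\mid t,x]\le2(u-\bar u)^2+2M\bar uz^2\le K\,\mathbb E[g\mid t,x],\qquad K=2M(4+L).$$
Also $|g|\le K$.

**Step 2. Symmetrization.** Put $k=g^2/K$, so that $Pk\le Pg$ and $k^2/K\le k$. Then
$$Pg-2P_ng\le\Big\{2(P-P_n)g-\frac{(P+P_n)g^2}{3K}\Big\}+\Big\{\frac{(P_n-P)k}2-\frac{(P+P_n)k^2}{6K}\Big\}.$$
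Introduce an independent copy of the sample and Rademacher signs $\epsilon_i$. The expected supremum of either brace is at most
$$2\,\mathbb E\sup_u\frac1n\sum_i\big\{a\epsilon_i\phi(Z_i)-b\phi(Z_i)^2/K\big\},$$
where $(\phi,a,b)$ is $(g,2,1/3)$ or $(k,1/2,1/6)$.

Condition on the sample. Passing to an $(m/n)$-cover changes $g$ by at most $2M/n$, and changes the displayed average by at most $CK/n$. For fixed $u$, the moment generating function of the sum is at most 1 at $2b/(a^2K)$. The expected maximum of the average over the cover is thus at most $a^2K\log\mathcal N_n(m/n)/(2bn)$. Consequently,
$$\mathbb E\sup_u(Pg-2P_ng)\le CK\log(2\mathcal N_n(m/n))/n .$$

**Step 3. Final bound.** Sum over entries and use the minimality of $\hat u$. For every $u\in\mathcal G$,
$$\mathbb E\mathcal L(\hat u)-\mathcal L(\bar u)\le CKDS\log(2\mathcal N_n(m/n))/n+2\{\mathcal L(u)-\mathcal L(\bar u)\}.$$
Since $\mathcal L(\bar u)\ge\mathcal L(u^0)$, the claim follows. ∎

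### B.3 Proof of Corollary 1

Constants may depend on $D,S$. In both cases $\sigma_t=(1-t)^\gamma$ for an integer $\gamma=O(\log n)$, and $\sigma_t\ge n^{-C}$ on $[0,T]$.

**Step 1. Approximation.** Fix $d,s,x$ with $x^d\ne s$. The oracle has the form $\gamma\pi_1(\sigma_t)/y$, where $y=(1-t)\pi_2(\sigma_t)$.

For the uniform source, $\pi_1=\mathbb P(X(1)^d=s,X(t)=x)$ and $\pi_2=p_t(x)\ge(\sigma_t/S)^D$. Both are polynomials in $\sigma_t$ of degree at most $D$ with bounded coefficients. For the masked source, the posterior does not depend on time, so we take $\pi_1$ constant and $\pi_2=1$. In either case $y\in[n^{-C},1]$.

The identity
$$2^J\prod_{j=0}^{J-1}\frac{1+(1-y)^{2^j}}2=\frac{1-(1-y)^{2^J}}y$$
approximates $1/y$ within $n^{-2}$ for some $J=O(\log n)$. The oracle is therefore computed within $\gamma n^{-2}$ by $O(\log n)$ multiplications and bounded affine maps on $O(1)$ bounded numbers, followed by scaling by $\gamma2^J$.

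A product of two bounded numbers is approximated within $\eta$ by a ReLU network of constant width and depth $O(\log(1/\eta))$ (Yarotsky, 2017; Elbrächter et al., 2021). Errors grow by at most a constant factor per operation, and by $n^{O(1)}$ in total. Taking $\eta=n^{-C'}$ gives a network $\phi_x(t)$ of constant width and depth $O(\log^2n)$ with error at most $1/n$.

Set $\phi_x=0$ when $x^d=s$, and encode the mask as 0. Clip the function
$$\sum_{x'}\mathrm{ReLU}\big(\phi_{x'}(t)-2M_\tau\|x-x'\|_1\big)$$
to $[1/n,M_\tau]$. The result is within $1/n$ of the oracle. Since $\mathcal B(a\|b)\le(a-b)^2/b$, we obtain $\varepsilon_{\rm app}\le DS/n$. Restricting the weights to a large compact box ensures that a minimizer exists.

**Step 2. Estimation.** A ReLU class with $W$ parameters and depth $L$ has pseudo-dimension $V\le CWL\log W$ (Bartlett et al., 2019). For $n\ge V$, we have $\mathcal N_n(\epsilon)\le(eM_\tau n/(\epsilon V))^V$ (Anthony and Bartlett, 1999, Theorem 12.2). Thus $\log\mathcal N_n(n^{-2})\le C\log^6n$.

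Theorem 2 now bounds the expected excess risk by $CM_\tau\log^7n/n$. Lemma 1 and $(\sqrt a-\sqrt b)^2\le\mathcal B(a\|b)$ give
$$\mathbb E\,\mathrm{TV}(p_1,\hat p_T)\le C\sqrt{M_\tau\log^7n/n}+D\tau^\gamma .$$
Substituting $M_\tau=\gamma/\tau$ proves both claims. ∎

### B.4 Proof of Proposition 1

Let $Y=\int_0^TH_t(\hat u)/\lambda_t\,dt$. Lemma 2 with $W=1$ gives $\mathbb EY\le\frac83Dh$. We have
$$|u-u^0|\le\big(\sqrt u-\sqrt{u^0}\big)^2+2\sqrt{u^0}\,\big|\sqrt u-\sqrt{u^0}\big|,\qquad\sum_{d,s}\mathbb E_{p_t}u^0_{d,s}\le D\dot\kappa_t .$$
The second bound in Lemma 1 and Cauchy–Schwarz yield
$$\mathrm{TV}(p_T,\hat p_T)\le M_\tau Y+2\Big(YD\int_0^T\lambda_t\dot\kappa_t\,dt\Big)^{1/2}.$$
Take expectations and add $D\sigma_T$. For the cosine schedule, the integral is at most $\pi^2/2$, while $M_\tau\le2/\tau$ and $\sigma_T\le(\pi\tau/2)^2$. ∎

## C Proof of Results in Section 3.3

### C.1 The Construction

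Choose $A\subseteq[S]$ with $a=|A|\ge2\vee(S/2)$, and let $p_1$ be uniform on $A^D$. Put $\alpha=\mu(A)$ and
$$\beta_t=\frac{\alpha\dot\kappa_t}{\alpha\sigma_t+\kappa_t}\in[\alpha\dot\kappa_t,\dot\kappa_t],$$
with $\beta_t=0$ if $\alpha=0$. By Bayes' rule, for $s\in A$ and $x^d\ne s$,
$$u^0_{d,s}(t,x)=\begin{cases}\beta_t/a,&x^d\in A,\\ \lambda_t/a,&x^d\notin A.\end{cases}$$
The oracle vanishes for $s\notin A$. In particular, $u^0_{d,s}\le\lambda_t/2$.

Let $\nu(dt)=\dot\kappa_t\,dt$ on $[0,T]$. For a measurable $f:[0,T]\to[0,1/2]$, define
$$R=\int f^2\,d\nu,\qquad Q=\int\lambda f^2\,d\nu,\qquad G=\sup_t\lambda_tf(t).$$
Set $k=\lfloor\log_2N\rfloor$, so that
$$nh/3\le ak\le3nh/2.\tag{2}$$
By Lyapunov's theorem, partition $\{f>0\}$ into sets $I_1,\dots,I_k$ that split each of $f\,d\nu$, $f^2d\nu$ and $\lambda f^2d\nu$ equally.

Fix $B\subset A$ with $|B|=\lfloor a/2\rfloor$, and put $b=|B|/a\in[1/3,1/2]$. For $s\notin B$, let $\mathcal G_{d,s}=\{u^0_{d,s}\}$. For $s\in B$, let $\mathcal G_{d,s}$ consist of
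$$u^0_{d,s}(t,x)\Big(1-f(t)\sum_{j=1}^k\omega_{d,s,j}\mathbf 1_{I_j}(t)\Big),\qquad\omega_{d,s}\in\{0,1\}^k .$$
This product class contains the oracle, and its factors have size at most $N$. Let $\bar\omega$ be the proportion of ones among all the bits $\omega_{d,s,j}$.

The first lemma shows that selected bits cause an error in the generated distribution.

**Lemma 3.** *The law $q_T$ generated by any $\omega$ satisfies*
$$\mathrm{TV}(p_1,q_T)\ge c\,\bar\omega\Big(1\wedge\sqrt D\int f\,d\nu\Big),\qquad\mathrm{TV}(p_1,q_T)\ge1-\big(1-(1-\alpha)\sigma_T\big)^D .$$

*Proof.* The coordinates evolve independently. Fix $d$ and put
$$\varphi(t)=\frac{f(t)}a\sum_{s\in B}\sum_j\omega_{d,s,j}\mathbf 1_{I_j}(t)\in[0,b/2].$$
Let $z_0,z_1,z_2$ be the probabilities that the coordinate lies outside $A$, in $B$, and in $A\setminus B$. The forward equations are
$$\begin{aligned}\dot z_0&=-\lambda(1-\varphi)z_0,\\ \dot z_1&=(\lambda z_0+\beta z_2)(b-\varphi)-\beta(1-b)z_1,\\ \dot z_2&=(\lambda z_0+\beta z_1)(1-b)-\beta(b-\varphi)z_2 .\end{aligned}$$
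Since $\int\beta\,dt\le1$, they imply $z_0\ge(1-\alpha)\sigma_t$ and $z_2\ge\alpha(1-b)/e$. The bound on $z_0$ proves the second claim.

Let $y=bz_2-(1-b)z_1$. Then $y(0)=0$ and
$$\dot y=-\beta y+\varphi\{(1-b)\lambda z_0+\beta z_2\}.$$
The expression in braces is at least $(1-b)(1-\alpha+\alpha^2/e)\dot\kappa_t\ge\dot\kappa_t/8$. Hence
$$y(T)\ge\frac1{8e}\int\varphi\,d\nu\ge\frac{\bar\omega_d}{24e}\int f\,d\nu ,$$
where $\bar\omega_d$ is the proportion of ones for coordinate $d$.

Since $z_2\le1-z_1$, we have $y\le b-z_1$. The $d$-th marginals are therefore at total variation distance at least $y(T)$. Apply the product measure inequality and $\sum_d\bar\omega_d^2\ge D\bar\omega^2$. ∎

The second lemma shows that the ERM selects a constant proportion of the bits.

**Lemma 4.** *Suppose $Q>0$ and*
$$100R^2\le hQ,\qquad10^4hG^2\le Q.\tag{3}$$
*Then, however ties are broken, each bit of the ERM equals one with probability at least $1/20$. Consequently,*
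$$\mathbb E\,\mathrm{TV}(p_1,\hat p_T)\ge c\Big(1\wedge\sqrt D\int f\,d\nu\Big),\qquad\mathbb E[\mathcal L(\hat u)-\mathcal L(u^0)]\ge cDR .$$

*Proof.* The sets $I_j$ are disjoint, so $n\mathcal L_n$ is affine in the bits. The coefficient of $\omega_{d,s,j}$ is $\Delta=\sum_ig(Z_i)$, where
$$g=\mathbf 1_{I_j}(\mathbf t)\Big\{v_{d,s}\log\frac1{1-f}-fu^0_{d,s}\Big\}.\tag{4}$$
Every minimizer sets this bit to one when $\Delta<0$.

Given $\mathbf t=t$, both $v_{d,s}$ and $u^0_{d,s}$ have mean $\dot\kappa_t(1-\mu(s))/a$, and $1-\mu(s)\in[1/2,1]$. The density of $\mathbf t$ lies in $[1,2]$. Also $f^2/2\le\log\frac1{1-f}-f\le f^2$. It follows that
$$\frac R{4ak}\le\mathbb Eg\le\frac{2R}{ak},\qquad|g|\le2G.\tag{5}$$
Given $(t,x)$, the variance of $v_{d,s}$ is $u^0_{d,s}(\lambda_t-u^0_{d,s})\ge\lambda_tu^0_{d,s}/2$. Thus $\operatorname{Var}g\ge Q/(4ak)$. By (2) and (3),
$$\frac{\mathbb E\Delta}{\sqrt{\operatorname{Var}\Delta}}\le\frac{7R}{\sqrt{hQ}}\le1,\qquad\frac{4G}{\sqrt{\operatorname{Var}\Delta}}\le10G\sqrt{h/Q}\le0.1 .$$
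Berry–Esseen gives $\mathbb P(\Delta<0)\ge\Phi(-1)-0.1>1/20$.

The total variation bound follows from Lemma 3. The excess risk bound follows by summing the lower bound in (5) over the $D|B|k$ bits. ∎

**Lemma 5 (Early Stopping Error).** *For every schedule, $\mathfrak R(\kappa,\tau)\ge c(1\wedge D\sigma_T)$. For the uniform source, this is witnessed by an oracle with $u^0_{d,s}\ge\dot\kappa_t/(3S)$.*

*Proof.* Take $\mathcal G=\{u^0\}$. For the masked source, $\mathrm{TV}(p_1,p_T)\ge1-\kappa_T^D$.

For the uniform source, take $p_1=S^{-D}(1+\chi/2)$ with $\chi(x)=\cos(2\pi\sum_dx^d/S)$. Then $p_t=S^{-D}(1+\kappa_t^D\chi/2)$. The uniform average of $|\chi|$ is at least that of $\chi^2$, which is at least $1/2$. Hence $\mathrm{TV}(p_1,p_T)\ge(1-\kappa_T^D)/8$. In both cases, use $1-\kappa_T^D\ge\frac12(1\wedge D\sigma_T)$.

Finally, for the uniform source,
$$u^0_{d,s}(t,x)=\frac{\dot\kappa_t}S\cdot\frac{\mathbb P\big(X(1)^d=s,\ X(t)^i=x^i\text{ for all }i\ne d\big)}{p_t(x)} .$$
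The corruption kernel is doubly stochastic, so both probabilities lie in $S^{-D}[1/2,3/2]$. ∎

### C.2 Proof of Theorem 3

Constants may depend on $\kappa$. On $[1/2,1)$, we have $\sigma_t\asymp(1-t)^\gamma$ and $\lambda_t\asymp1/(1-t)$. Thus $M_\tau\asymp1/\tau$, and Theorem 1 gives
$$\mathfrak R(\kappa,\tau)\le C\big(\sqrt{Dh/\tau}+D\tau^\gamma\big).\tag{6}$$

**Step 1. Choosing $f$.** Let $r\in[\tau,1/4]$ satisfy $r^{1+\gamma}\ge Ch$. Put $\delta=c\sqrt{h/r}$ and
$$f=\delta\,\mathbf 1_{[0,1-2r)}+\delta r^{-\gamma/2}\,\mathbf 1_{[1-2r,1-r]} .$$
The second interval has $\nu$-measure of order $r^\gamma$. Therefore
$$R\asymp\delta^2,\qquad Q\asymp\delta^2/r,\qquad G\asymp\delta r^{-1-\gamma/2},\qquad\int f\,d\nu\ge\kappa_{3/4}\,\delta .$$
Taking $c$ small and $C$ large ensures (3) and $f\le1/2$. Lemma 4 yields
$$\mathbb E\,\mathrm{TV}(p_1,\hat p_T)\ge c\big(1\wedge\sqrt{Dh/r}\big),\qquad\mathbb E[\mathcal L(\hat u)-\mathcal L(u^0)]\ge cDh/r.\tag{7}$$
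The class depends on $r$ but not on $\tau$.

**Step 2. Parts (a) and (b).** For (a), take $A=[S]$ and $r=\tau$, and combine (6), (7) and Lemma 5.

For (b), take $r=(h/D)^{1/(2\gamma+1)}$. Then
$$Dr^\gamma=\sqrt{Dh/r}=h/r^{1+\gamma}=\epsilon_n ,$$
so Step 1 applies when $\epsilon_n$ is small. The upper bound is (6) at $\tau=r$. The lower bound follows from (7) for $\tau\le r$, and from Lemma 5 for $\tau>r$.

If $S\ge3$, choose $|A|=\lceil S/2\rceil$, so that $1-\alpha\ge1/3$. For $\tau>r$, the second bound in Lemma 3 gives error at least $c\epsilon_n$ for every member of the same class.

**Step 3. Part (c).** With $A=[S]$, the uniform source and $\kappa_t=t$, the oracle equals $1/S$ and every candidate is at least $1/(2S)$. The instance in Lemma 5 has rates at least $1/(3S)$.

**Step 4. Part (d).** Only the probability of selecting a bit needs a new argument. Condition on the clean samples, so that the summands of $\Delta$ are independent.

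If $X(1)^d=s$, then $g=0$ when $X(\mathbf t)^d=s$, and $g\ge\mathbf 1_{I_j}\lambda f/2$ otherwise. If $X(1)^d\ne s$, then $g\le0$, with a mean that does not depend on the clean symbol. The conditional mean of $\Delta$ is therefore an increasing affine function of the number $Y\sim\mathrm{Bin}(n_0,1/a)$ of clean samples with $X(1)^d=s$.

For $n_0\ge CS$, the event $\{n_0/(2a)\le Y\le n_0/a\}$ has probability at least $1/3$, by Berry–Esseen. On this event the conditional mean is at most $n\mathbb Eg$.

Any square-integrable $U$ satisfies $\operatorname{Var}U\ge\mathbb P(U=0)\,\mathbb EU^2$. Since $T\ge3/4$ in Step 1,
$$\operatorname{Var}(g\mid X(1)^d=s)\ge\Big(\int_0^{3/4}\kappa_t\,dt\Big)\frac Q{8k}.$$
On the same event, the conditional variance of $\Delta$ is thus at least $cnQ/(ak)$. After adjusting the constants in Step 1, the proof of Lemma 4 gives $\mathbb P(\Delta<0)\ge1/60$. ∎

### C.3 Proof of Theorem 4

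For the stated schedule, $M_\tau=4\log(1/h)$ and $\sigma_T\le h$. Theorem 1 gives the upper bound.

For the lower bound, fix any $\kappa,\tau$ and take $A=[S]$. Set
$$\rho=h^{1/4},\qquad\Lambda_0=\tfrac18\log(1/h)\ge2,\qquad\Lambda_1=h^{-5/8}.$$
If $\sigma_T\ge\rho$, Lemma 5 suffices. Assume from now on that $\sigma_T<\rho$.

**Step 1. Finding large conditional rates.** Choose $t_0<T$ with $\sigma_{t_0}=\rho$. Then $\int_0^{t_0}\lambda_t\,dt=2\Lambda_0$, and times with $\lambda_t<\Lambda_0$ contribute at most $\Lambda_0$. Since $d\nu=\sigma_t\lambda_t\,dt$, we obtain $\nu(\lambda\ge\Lambda_0)\ge2\rho$. Define
$$\Lambda=\sup\{l:\nu(\lambda\ge l)\ge2\rho\}\ge\Lambda_0 .$$
Then $\nu(\lambda>\Lambda)\le2\rho\le\nu(\lambda\ge\Lambda)$.

**Step 2. The case $\nu(\lambda>\Lambda_1)<\rho$.** Here $\Lambda\le\Lambda_1$, and $J=\{\Lambda\le\lambda\le\Lambda_1\}$ has $\nu(J)\ge\rho$. Put $\delta=\sqrt{h\Lambda}/20$ and
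$$f=\delta\,\mathbf 1\{\lambda<\Lambda\}+\delta\sqrt{\frac\Lambda{\lambda\,\nu(J)}}\ \mathbf 1_J .$$
Then
$$R\le2\delta^2,\qquad Q\ge\delta^2\Lambda,\qquad G^2\le\delta^2\Lambda\Lambda_1/\rho,\qquad f\le h^{1/16}/20 .$$
Since $h\Lambda_1/\rho=h^{1/8}$, condition (3) holds for small $h$. Moreover, $f\ge\delta$ on $\{\lambda\le\Lambda\}$, a set of $\nu$-measure at least $1-3\rho$. Lemma 4 gives error at least $c(1\wedge\sqrt{Dh\Lambda_0})$.

**Step 3. The case $\nu(\lambda>\Lambda_1)\ge\rho$.** Choose $J\subseteq\{\lambda>\Lambda_1\}$ with $\nu(J)=h\Lambda_1/12=h^{3/8}/12$, and let $f=\frac12\mathbf 1_J$. By (2), the expected number of triples with $\mathbf t_i\in I_j$ and $v_{d,s}(Z_i)\ne0$ is at most
$$\frac{2n}a\int_{I_j}\sigma_t\,dt\le\frac{2n\,\nu(J)}{ak\Lambda_1}\le\frac12 .$$
With probability at least $1/2$ there is no such triple, and then $\Delta\le0$ by (4). Breaking ties toward one gives $\mathbb E\bar\omega\ge1/2$. Lemma 3 yields error at least $c(1\wedge\sqrt D\,h^{3/8})$, which implies the claim. ∎

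## D Proof of Theorem 5

Let $\mathcal R$ denote the supremum in the theorem. When $\theta=0$, the third symbol has mass zero, whereas $\hat p_T(3)\ge\tau/3$. Thus
$$\mathcal R\ge\tau/3.\tag{8}$$
This suffices when $\tau\ge n^{-1/3}$. Otherwise, put
$$r=\tau\vee Kn^{-1/2},\qquad\theta_0=\sqrt r,\qquad U=[\theta_0/2,3\theta_0/2],$$
where $K\ge1$ is an absolute constant chosen in Step 2. For large $n$, the number $r$ is small and $U\subset(0,1/4)$. Draw the data from $p^{\theta_0}$.

Write $x=X(t)$, $y=X(1)$ and $\bar t=1-t$. The loss of one triple is
$$\ell(\theta)=\phi(p^\theta(x))-\frac{\mathbf 1\{y\ne x\}}{\bar t}\log p^\theta(y),\qquad\phi(q)=\frac{1-q}b+\frac{\mathbf 1\{y\ne x\}}{\bar t}\log b,$$
where $b=\bar t+3tq$. Direct differentiation gives
$$\phi'(q)=\begin{cases}-(\bar t+3t)/b^2,&y=x,\\ (9t^2q-\bar t^{\,2})/(\bar tb^2),&y\ne x.\end{cases}\tag{9}$$
In these two cases, $|\phi''(q)|$ is at most $C/b^3$ and $C/(\bar tb^2)$, respectively.

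**Step 1. Bounding the curvature.** We claim that
$$\mathbb E\sup_{\theta\in U}|\ell''(\theta)|\le C.\tag{10}$$
For the second term of $\ell$, note that $\mathbb E[\mathbf 1\{y\ne x\}/\bar t\mid t,y]=2/3$. On $U$, the second derivative of $\log p^\theta(y)$ is bounded for $y\ne3$. For $y=3$, which has probability $r$, it is $O(1/r)$. This term therefore contributes $O(1)$.

For the first term with $x\ne3$, we have $b\ge9/16$. Its second derivative is at most $C(1+\mathbf 1\{y\ne x\}/\bar t)$ in absolute value, and this has bounded mean.

For $x=3$, we have $q=\theta^2\asymp r$ and $b\asymp\bar t+r$. The second derivative is $2\phi'+4q\phi''$, and there are two cases.

- If $y=3$, its absolute value is at most $C/(\bar t+r)^2$. Given $t$, this case has probability at most $r$.
- If $y\ne3$, its absolute value is at most $C(r+\bar t^{\,2})/(\bar t(\bar t+r)^2)$. Given $t$, this case has probability at most $\bar t$.

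Together they contribute at most $C\int_0^1(r+\bar t^{\,2})(\bar t+r)^{-2}\,d\bar t\le C$. This proves (10).

**Step 2. Anti-concentration of the gradient.** Let $\xi=\ell'(\theta_0)$. Since $r\ge\tau$, the event $\{\bar t\in[r,2r],\,x=3,\,y\ne3\}$ has probability at least $cr^2$. On this event, (9) gives
$$\xi\ge2\sqrt r\cdot cr^{-2}-C/r\ge c_1r^{-3/2}.$$
On the event $\{x=y=1\}$, which has probability at least $1/6$, we have $|\xi|\le C$.

Let $l=c_1r^{-3/2}/2$. For small $r$, no interval of length $l$ contains values of $\xi$ from both events. Hence $1-\mathrm{Conc}(\xi,l)\ge cr^2$.

Apply Kolmogorov–Rogozin with $L=c_2lr\sqrt n$. Choose $c_2$ so that the resulting bound is at most $1/2$, and then choose $K\ge1/c_2$ so that $L\ge l$. This gives
$$\mathbb P\Big(|P_n\ell'(\theta_0)|\ge c(nr)^{-1/2}\Big)\ge\tfrac12.\tag{11}$$

**Step 3. Final bound.** By (10), (11) and Markov's inequality, with probability at least $1/4$ both
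$$|P_n\ell'(\theta_0)|\ge c(nr)^{-1/2}\qquad\text{and}\qquad\sup_U|P_n\ell''|\le C$$
hold. Work on this event.

If $\hat\theta\in U$, then $P_n\ell'(\hat\theta)=0$, and the mean value theorem gives $|\hat\theta-\theta_0|\ge c(nr)^{-1/2}$. If $\hat\theta\notin U$, the same bound follows from $|\hat\theta-\theta_0|\ge\sqrt r/2$ and $nr^2\ge1$.

Comparing the probabilities of the first symbol,
$$\mathrm{TV}(p^{\theta_0},\hat p_T)\ge\tfrac12|\hat\theta-\theta_0|-\tfrac\tau2 .$$
Therefore $\mathcal R\ge c(nr)^{-1/2}-\tau/2$. Together with (8), this gives $\mathcal R\ge c\{\tau+(nr)^{-1/2}\}$. Substituting $r=\tau\vee Kn^{-1/2}$ completes the proof. ∎
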